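\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}

\title{Baselines for Asymptotically Optimal Pruning\\ in Games with Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Games of perfect information with chance events, such as backgammon, are solved by expectiminimax search. In a game without chance that has $A$ actions per position, randomized alpha-beta pruning lowers the worst-case branching factor to about $A/2$, which is optimal. With chance, existing guarantees lose this saving and pay a further factor at every chance node, whether its outcomes are enumerated or sampled. In this paper, we show that baselines remove both losses. For every $\delta>0$ and all sufficiently large $A$, we estimate the value of any such game with $d$ alternating turns to accuracy $\eps$ in expected time $((1+\delta)(A+1)/2)^d\,\mathrm{poly}(1/\eps)$. The bound is independent of the number of chance outcomes, and the algorithm needs only a simulator. Every algorithm needs time $\frac13((A+1)/2)^d$, even without chance. Games with chance therefore have worst-case branching factor $(\frac12+o(1))A$, as deterministic games do.
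\end{abstract}

\section{Introduction}

Alpha-beta pruning is the basic tool for searching two-player games \cite{Knuth75}. It abandons a move as soon as one good reply has been found. If replies are tried in random order, a good one is found about halfway through the list. The cost of search then grows by a factor of about $A/2$ per turn, where $A$ is the number of actions, and no algorithm does better in the worst case \cite{Snir85,Saks86,Santha95}.

This argument fails when dice are rolled between turns. The value of a move is then an average over rolls \cite{Michie66}, and a good reply to one roll says little about the others. With $B$ outcomes per roll, exhaustive search has branching factor $AB$. Ballard's *-minimax \cite{Ballard83} prunes many such trees, but it may have to open every outcome of a chance node. Sparse sampling \cite{Kearns02,Lanctot13} replaces $B$ by a sample size that is polynomial in the depth and the inverse accuracy. Because the sample size multiplies the branching factor, even two samples per chance node would cancel the gain from pruning. Raat et al.\ \cite{Raat26} recently remarked that they know of no pruning technique that reduces the sample complexity of approximately evaluating these trees.

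A natural way to use fewer samples is to subtract a \emph{baseline}. Building on Schmid et al.\ \cite{Schmid19}, Davis, Schmid and Bowling \cite{Davis19} showed that one sampled trajectory can give exact values if the baseline is the value of the strategy being evaluated. Their baseline is a table as large as the game tree, and it becomes exact only after every outcome has been visited. They leave open how to avoid this memory cost, and how to choose what to sample once a good baseline is available. Behind both questions is a more basic one: if all the work of obtaining a baseline is counted, how much of the cost of chance can it remove?

In this work, we show that for perfect-information games with many actions it can remove essentially all of it. Our baseline is the value of a move against a slightly weaker search, and it is recomputed on demand. Such a baseline dismisses some moves outright. Among the rest, a typical bad move can be told from a good one by finding a strong reply at a \emph{single} chance outcome, and the search for that reply can stop halfway. The resulting branching factor is $(\frac12+o(1))A$ (Theorem~\ref{thm:main}). To our knowledge, no bound below $A$ was previously known, even when all chance events are coin flips.

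\section{Background}

We consider two-player zero-sum games of perfect information in which the players alternate and chance acts between turns. A \emph{position} $h$ has a \emph{height} $t$, the number of turns that remain. A position of height $0$ is terminal and has utility $u(h)\in[-\frac12,\frac12]$ for the player whose turn it would be. A position of height $t\ge1$ has $A_t$ actions. Action $a$ leads to a chance node $x=ha$, which we call a \emph{move}. Chance then draws a position $h'\sim x$ of height $t-1$, and we say that $x$ also has height $t-1$. Values are defined by
\[
v(h)=u(h)\ \text{ at height }0,\qquad q(x)=-\E_{h'\sim x}[v(h')],\qquad v(h)=\max_a q(ha).
\]
The \emph{loss} of action $a$ at $h$ is $v(h)-q(ha)$. The game begins at a chance node $x_0$ of height $d$, and our task is to estimate $q(x_0)$. Irregular trees can be put in this form by duplicating actions and adding dummy turns.

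Each chance node may have any finite number of outcomes, with probabilities unknown to the algorithm. Taking an action, sampling an outcome, reading a utility, and performing an arithmetic operation each take unit time. We write $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{Searching games without chance}

When there is no chance and $A_t=A$, the optimal randomized branching factor is
\[
\lambda_A=\tfrac14\big(A-1+\sqrt{A^2+14A+1}\big)=A/2+O(1)
\]
\cite{Saks86,Santha95}. We need only the following weaker form of the lower bound, which we prove for completeness. Define
\[
R_t=\prod_{i=1}^t\frac{A_i+1}{2}.
\]

\begin{thm}\label{thm:lower}
Suppose an algorithm estimates the value of every game with error less than $\frac12$, with probability at least $\frac23$. Then on some game without chance it reads at least $R_d/3$ utilities in expectation.
\end{thm}

The appendices contain the proofs of all results.

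\section{Baseline framework for search}

At a chance node, a baseline-corrected estimate takes the value of a sampled outcome, subtracts that outcome's baseline, and adds back the baseline's expectation \cite{Davis19}. With no table, the expectation is unknown. We estimate it in the same way, using a still rougher search as its baseline.

Let $Y_0(h),Y_1(h),\dots,Y_I(h)$ be randomized estimates of $-v(h)$ whose error scales double from one to the next, and let $Y_{I+1}=0$. With independent outcomes $h_{ij}\sim x$, we use
\begin{equation}\label{eq:ladder}
\sum_{i=0}^{I}\frac1{n_i}\sum_{j=1}^{n_i}\big(Y_i(h_{ij})-Y_{i+1}(h_{ij})\big).
\end{equation}
This is a multilevel Monte Carlo estimator \cite{Heinrich01,Giles08}, and its mean is $\E_{h\sim x}[Y_0(h)]$. Each $Y_{i+1}$ is the baseline for $Y_i$, so the expensive searches are run on few outcomes. If each search selects an action by a knockout tournament \cite{Feige94}, these standard tools already limit the cost of chance to a constant factor per turn.

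\begin{thm}\label{thm:constant}
For every $\theta>2$ there is a constant $C$ such that, for all $A_1,\dots,A_d\ge1$ and $\eps\in(0,1]$, the value of any game can be estimated with root mean squared error at most $\eps$ in expected time $C^{d+1}A_1\cdots A_d\,\eps^{-\theta}$.
\end{thm}

Theorem~\ref{thm:constant} does no pruning, and its factor $C^d$ is far larger than the factor $2^d$ that pruning could save. To approach Theorem~\ref{thm:lower}, we must keep the estimator (\ref{eq:ladder}) out of the part of the search that dominates the running time.

\section{Pruning with baselines}

In this section we describe the ideas behind the algorithm. Its exact parameters and pseudocode are in Appendix~\ref{app:code}. Suppose we want an action at $h$ with loss at most about $g$. We call $g$ the \emph{scale} of the search, and we allow time proportional to $g^{-\theta}$ for a large constant $\theta$.

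\paragraph{Weaker-search baseline.}
Let $G$ be slightly larger than $g$. The baseline $b_G(x)$ is, up to a tiny error, the value of move $x$ when the opponent selects the next action by a search at scale $G$ and play is optimal afterwards. Its \emph{slack} $b_G(x)-q(x)$ is essentially the opponent's expected loss, so it lies in $[0,G]$. Because $\theta$ is large, $G/g$ can be close to $1$ while $(G/g)^{-\theta}$ is tiny. Estimating $b_G$ by (\ref{eq:ladder}) for all $A$ moves then takes a negligible share of the time.

\paragraph{Reference action.}
We evaluate a constant number of random actions almost exactly, and keep the best one, $a^\circ$. This is also negligible when $A$ is large. All but a small fraction of the actions are then \emph{ordinary}, meaning essentially no better than $a^\circ$. We can afford a costly evaluation of every other action, so the running time depends on how quickly we dismiss the ordinary ones.

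\paragraph{Refuting a move.}
A move whose baseline is less than about $g$ above $q(ha^\circ)$ can be ignored. A move whose baseline is more than about $G$ above it is not ordinary. The remaining baselines lie in a narrow band, and there are two cases to distinguish. If the move is ordinary, its slack is close to $G$. The opponent's weaker search rarely loses more than $G$, so it must lose about $G$ at \emph{almost every} outcome. If the move instead improves on $a^\circ$ by $g$, its slack is close to $0$, and the weaker search has a large loss at \emph{almost no} outcome. We can therefore refute the move by sampling an outcome and finding a reply much better than the one the weaker search selects. That search tests replies recursively and stops when it finds one.

\paragraph{Ordering the tests.}
Test costs are unequal. A reply whose baseline lies $g(1+z/\theta)$ above the reference costs about $e^{-z}$ units to dismiss; we call $z$ its \emph{score}. We know that the best reply has a nonnegative score on average over outcomes. This does not bound the average of $e^{-z}$, so testing every reply in random order can be too expensive. We instead test a random sublist, and draw a new outcome if it fails. The following lemma supplies a list whose guarantee is linear in the score, and can therefore be averaged over outcomes without loss.

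\begin{lem}\label{lem:list}
Let $n$ items have scores $z_a\in[-2,Z]$, where $Z\ge0$. For an ordered list of distinct items, let $\mathrm{cost}(y)$ be the sum of $e^{-z_a}$ over the items before $y$, or over the whole list if $y$ is absent. There is a random list, containing no item of score $-2$, such that every item $y$ satisfies
\[
\Pr[y\text{ is listed}]-\frac2n\,\E[\mathrm{cost}(y)]\ \ge\ \frac{z_y}{Z+2}.
\]
If the number of distinct scores is bounded by a constant, the list can be drawn in time $O(n)$.
\end{lem}

When the right side averages to a positive number, the expected cost per success is at most $n/2$. This is the saving that alpha-beta obtains in a deterministic game, and it gives our main result.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1]$ there are constants $C$, $\theta=O(\delta^{-8})$ and $A_{\min}=2^{O(\delta^{-16})}$ with the following property. For all $d$, all $A_1,\dots,A_d\ge A_{\min}$ and all $\eps\in(0,1]$, the value of any game can be estimated with root mean squared error at most $\eps$ in expected time
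\[
C\,\eps^{-\theta}\,(1+\delta)^d\prod_{t=1}^d\frac{A_t+1}{2}.
\]
Within the same time, one can select an action with expected loss at most $\eps$ at any nonterminal position.
\end{thm}

By Theorems~\ref{thm:lower} and~\ref{thm:main}, the optimal branching factor at any fixed accuracy below $\frac12$ lies between $(A+1)/2$ and $(1+O((\log A)^{-1/16}))(A+1)/2$. The theorem also gives a way to play. Losses add along a trajectory, so a player who searches with accuracy $\eps/d$ on each turn obtains, in expectation, at least the game's value minus $\eps$ against any opponent. The search is depth first, and for fixed $\delta$ it stores $O(A_1+\dots+A_d)$ numbers and positions.

\section{Related Work}

The closest algorithms for games are *-minimax \cite{Ballard83} and Monte Carlo *-minimax \cite{Lanctot13}. They prune using bounds on the average at a chance node, taken over all outcomes or over a sample. TrailBlazer \cite{Grill16} gives instance-dependent bounds for planning with one player. Methods based on best-arm identification \cite{Kaufmann17} treat minimax trees with noise at the leaves, whereas here chance acts after every turn. Raat et al.\ \cite{Raat26} give a quantum algorithm for expectiminimax trees.

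The use of a strategy's value as a recursive baseline is taken from Davis et al.\ \cite{Davis19} and Schmid et al.\ \cite{Schmid19}. Veness et al.\ \cite{Veness11} applied control variates in Monte Carlo tree search. Recursive multilevel estimators for nested expectations were developed by Beck et al.\ \cite{Beck20}, Syed and Wang \cite{Syed23}, and \c{S}en et al.\ \cite{Sen26}. Theorem~\ref{thm:constant} combines that approach with noisy selection \cite{Feige94,EvenDar06}, and we claim little novelty for it.

Other parts of the algorithm also have precedents. Testing a move before evaluating it is the principle of Pearl's SCOUT \cite{Pearl80}. ProbCut \cite{Buro95} uses a cheaper search to discard moves heuristically. Lemma~\ref{lem:list} uses the classical ordering by probability over cost, and is related to restart strategies for Las Vegas algorithms \cite{Luby93,Zamir23}. Universal restart strategies lose at least a constant factor, which here would be paid on every turn.

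\section{Conclusion and Future Work}

We showed that, as the number of actions grows, games with chance have the same worst-case branching factor as games without it. Baselines make this possible by turning a question about an average into one that a single outcome can answer, and they do not have to be stored.

The result is asymptotic. Our constants are far too large for practice, and we do not know whether the branching factor is exactly $\lambda_A$ for small $A$. We also do not know whether the exponent of $1/\eps$ must grow as $\delta$ shrinks. Finally, the analysis relies on each position having a single value, so it does not cover games with hidden information.

\small
\normalsize

\newpage
\appendix

\section{Search with baseline-corrected values}\label{app:code}

The algorithm of Theorem~\ref{thm:main} has one parameter, an integer $L$ larger than an absolute constant. We set
\[
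\theta=L^8,\qquad \alpha=L/\theta,\qquad \tau=\theta^{-2},\qquad N=2^{\theta^2},\qquad p=4\theta^2,\qquad m=2p+1,\qquad A_{\min}=N^5.
\]
Every call uses fresh randomness, and all scales stay in $(0,4]$.

We use two subroutines. $\proc{Median}(x,g)$ returns the median of $m$ runs of $\proc{Estimate}(x,g)$. $\proc{Knockout}(h,S,g)$ selects an action from $S$ in rounds $i=0,1,\dots$, stopping when one remains. In round $i$, each remaining action $a$ is rated by the median of $m$ averages, each over $\lceil1.5^i\rceil$ runs of $\proc{Estimate}(ha,\tau g)$. The actions are paired, with a bye if their number is odd, and the higher-rated action of each pair advances. Algorithms~\ref{alg:estimate} and~\ref{alg:refute} give the rest.

\begin{algorithm}[H]
\caption{Estimating baselines and choosing actions}\label{alg:estimate}
\begin{algorithmic}[1]
\Function{Estimate}{$x,g$}
\If{$x$ has height $0$} \Return the average of $-u(h)$ over $\lceil(\tau g)^{-2}\rceil$ samples $h\sim x$ \EndIf
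\State $g_i\gets2^ig$;\quad $I\gets\min\{i\ge0:g_i\ge2\}$;\quad $n_i\gets72\cdot8^i\tau^{-2}$
\State \Return (\ref{eq:ladder}), where $Y_i(h)=\tau g_i-\proc{Estimate}(ha,\tau g_i)$ for $a=\proc{Choose}(h,g_i)$
\EndFunction
\Statex
\Function{Score}{$h,a^\circ,g$}
\State $f\gets\proc{Median}(ha^\circ,\tau g)$
\For{each action $a$}
\State $r_a\gets\theta\big((\proc{Median}(ha,e^{2\alpha}g)-f)/g-1\big)$
\State $z_a\gets r_a-L^{-2}$, rounded down to a multiple of $L^{-2}$ and clipped to $[-2,4L]$
\EndFor
\State \Return $f,z$
\EndFunction
\Statex
\Function{Survives}{$x,z,g$}
\If{$z=4L$} \Return true \EndIf
\State \Return not $\proc{Refute}(x,\ e^{2\alpha}g,\ e^{\min(z,L)/\theta}g)$
\EndFunction
\Statex
\Function{Choose}{$h,g$}
\State $a^\circ\gets\proc{Knockout}(h,S,g)$, where $S$ consists of $N^4$ independent uniform actions
\If{$g\ge2$} \Return $a^\circ$ \EndIf
\State $f,z\gets\proc{Score}(h,a^\circ,g)$
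\State \Return $\proc{Knockout}(h,\ \{a^\circ\}\cup\{a:z_a>-2\text{ and }\proc{Survives}(ha,z_a,g)\},\ g)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Refuting a move}\label{alg:refute}
\begin{algorithmic}[1]
\Function{Refute}{$x,G,s$}
\If{$x$ has height $0$ or $s>2$} \Return false \EndIf
\For{$n=1,\dots,N$}
\State run $\proc{Trial}(x,G,s)$
\If{at least $L^{-3}n$ trials have succeeded} \Return true \EndIf
\EndFor
\State \Return false
\EndFunction
\Statex
\Function{Trial}{$x,G,s$}
\State $g\gets e^{-1/(L\theta)}s$;\quad sample $h\sim x$, and let $A$ be its number of actions
\State $a^\circ\gets\proc{Choose}(h,G)$;\quad $f,z\gets\proc{Score}(h,a^\circ,g)$
\State draw a list by Lemma~\ref{lem:list}, with $Z=4L$, from the actions and one dummy item of score $-2$
\For{each consecutive batch of $\lceil A/\theta\rceil$ listed actions (the last may be shorter)}
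\State $S\gets\{a\text{ in the batch}:\proc{Survives}(ha,z_a,g)\}$
\If{$S\ne\emptyset$}
\State $a\gets\proc{Knockout}(h,S,g)$
\If{$\proc{Median}(ha,\tau g)-f\ge g/2$} \Return success \EndIf
\EndIf
\EndFor
\State \Return failure
\EndFunction
\end{algorithmic}
\end{algorithm}

We say that an action is \emph{tested} when $\proc{Survives}$ is called on it. Only actions with $z_a>-2$ are tested.

\section{Proof of Theorem~\ref{thm:lower}}

We use the hard distribution of Saks and Wigderson \cite{Saks86}. For each $t$ we construct a random tree of height $t$, with no chance, utilities $\pm\frac12$, and one \emph{marked} leaf whose sign determines the sign of the root value. We show that any randomized procedure that reads leaves, and is halted when it reads the mark, satisfies
\begin{equation}\label{eq:mark}
\E[\text{number of reads}]\ge R_t\Pr[\text{the mark is read}].
\end{equation}
At height $0$ the root is the mark, and $R_0=1$.

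At height $t$, take $A=A_t$ independent trees of height $t-1$ as subtrees. Set each of their marks so that its subtree has value $\frac12$. The root has value $-\frac12$, and flipping any of the $A$ marks changes this to $\frac12$. Choose one of them uniformly to be the mark of the new tree.

Run a procedure on this tree without halting it at the chosen mark. The run is independent of that choice. Let $J$ be the number of subtree marks it reads. Let $T_j$ be the number of reads up to and including the $j$th such mark, or the length of the run if $J<j$. The reads made in one subtree up to time $T_j$, cut off at that subtree's mark, form a procedure for that subtree, with the other subtrees acting as internal randomness. Summing the inductive hypothesis over subtrees gives $\E[T_j]\ge R_{t-1}\E[\min(J,j)]$. Since $\min(J,j)\ge Jj/A$, the expected length of the halted run is
\[
\frac1A\sum_{j=1}^A\E[T_j]\ \ge\ R_{t-1}\,\frac{A+1}2\,\frac{\E[J]}A .
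\]
The chosen mark is read with probability $\E[J]/A$, which proves (\ref{eq:mark}).

An algorithm that is correct with probability $\frac23$ for both signs of the mark must read it with probability at least $\frac13$. The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:constant}}

We first record the properties of medians and knockouts.

\begin{lem}\label{lem:knock}
Let $p\ge2$ be an integer and $m=2p+1$. Suppose each of $n$ actions supplies independent, identically distributed samples with mean $\mu_a$ and variance at most $\sigma^2$. The median of $m$ samples of action $a$ is within $4\sigma$ of $\mu_a$ in $\|\cdot\|_p$. A knockout as in Appendix~\ref{app:code} uses at most $16mn$ samples, and its winner $a$ satisfies $\|\max_{a'}\mu_{a'}-\mu_a\|_p\le44\sigma$.
\end{lem}

\begin{proof}
If the median errs by more than $y\ge2\sigma$, then so do more than half of the samples. By Chebyshev's inequality and a union bound, this has probability at most $(2\sigma/y)^m$. Integrating bounds the $p$th moment by $(2\sigma)^p(1+p/(m-p))\le(4\sigma)^p$.

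Round $i$ of a knockout has at most $2n/2^i$ actions, each using at most $2m\cdot1.5^i$ samples. These products sum to at most $16mn$. In round $i$, the largest remaining mean falls by at most the sum of the two absolute rating errors in the match of an action that attains it. This match is fixed before the round's samples are drawn, so the fall has norm at most $8\sigma\cdot1.5^{-i/2}$. These norms sum to less than $44\sigma$.
\end{proof}

We now construct, by induction on $t$, an estimator of $q(x)$ for moves of height $t$ with root mean squared error at most $g$ and expected time $C^{t+1}A_1\cdots A_t\,g^{-\theta}$, for every $g\in(0,2]$. At height $0$, average $\lceil g^{-2}\rceil$ outcomes.

At height $t$, let $\gamma\le\frac12$ be a constant, put $g_i=2^i\gamma g$, and let $I$ be the least index with $g_I\ge1$. To compute $Y_i(h)$, run a knockout with $p=2$ on all actions, using the height $t-1$ estimator at scale $g_i$. Return the negation of a fresh estimate for the winner. Each of these estimators has bias and standard deviation at most $g_i$, so Lemma~\ref{lem:knock} gives $\|Y_i(h)+v(h)\|_2\le47g_i$. Hence $\|Y_i-Y_{i+1}\|_2=O(g_i)$, including for $i=I$.

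Use (\ref{eq:ladder}) with $n_i=\lceil2^{i(1+\theta/2)}\rceil$, and let $\Sigma=\sum_{i\ge0}2^{i(1-\theta/2)}<\infty$. The bias is $O(\gamma g)$ and the variance is $O(\Sigma\gamma^2g^2)$, so a small $\gamma$ depending only on $\theta$ gives error at most $g$. The time is $O(\Sigma\gamma^{-\theta}A_t)$ times the bound at height $t-1$. This completes the induction for large enough $C$. \qed

\section{Proof of Lemma~\ref{lem:list}}

Group the items into classes of equal score, where class $j$ has $n_j$ items of score $z_j$. Consider the following finite zero-sum game. The maximizer picks a sequence of distinct classes with scores above $-2$, and lists each class in uniformly random order. The minimizer picks the class of $y$. The payoff is the left side of the claimed inequality minus its right side, which is the same for all $y$ in a class. By the minimax theorem, it suffices to answer each distribution $\mu$ over classes with a random list whose expected payoff is nonnegative.

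Put $\ell_j=n\mu_j/n_j$. Define $\omega_j=\min(\ell_je^{z_j},\,Z+2)$ if $z_j>-2$, and $\omega_j=0$ otherwise. Order the classes by decreasing $\omega_j$, draw a threshold uniformly from $(0,Z+2)$, and list the classes whose $\omega_j$ exceeds it. Class $j$ is listed with probability $\omega_j/(Z+2)$.

A listed class $j$ contributes $n_je^{-z_j}$ to the cost if $y$ lies in a later class. It contributes at most half as much in expectation if $y$ lies in class $j$, and nothing if $y$ lies in an earlier class. Because $\omega_jn_je^{-z_j}\le n\mu_j$,
\[
\frac2n\,\E[\mathrm{cost}(y)]\le\frac2{Z+2}\sum_j\mu_j\Big(\frac{\mu_j}2+\sum_{i\text{ after }j}\mu_i\Big)=\frac1{Z+2}.
\]

Next, $\omega_j\ge2+z_j-1/\ell_j$ whenever $\mu_j>0$. This is immediate if $z_j=-2$ or $\omega_j=Z+2$. Otherwise it follows from $\ell_je^{z_j}+1/\ell_j\ge2e^{z_j/2}\ge2+z_j$. Since $\sum_{j:\mu_j>0}\mu_j/\ell_j\le1$,
\[
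\Pr[y\text{ is listed}]=\frac{\sum_j\mu_j\omega_j}{Z+2}\ge\frac{1+\sum_j\mu_jz_j}{Z+2}.
\]
Subtracting the two bounds shows that the expected payoff is nonnegative.

With a bounded number of classes, the game has bounded size and its entries are determined by the class scores and counts. It can be solved in constant time, and counting and shuffling take time $O(n)$. \qed

\section{Proof of Theorem~\ref{thm:main}}

We use the parameters of Appendix~\ref{app:code}. Constants in $O(\cdot)$ are absolute, and all inequalities are for sufficiently large $L$, independently of the height and the game. We often use the following case of Markov's inequality:
\begin{equation}\label{eq:tail}
\|X\|_p\le c\quad\Longrightarrow\quad\Pr[|X|>2c]\le2^{-p}=N^{-4}.
\end{equation}

Let $K_t=K_0e^{t/L}R_t$, where $K_0$ is a large constant depending on $L$. Define the baseline $b_g(x)$ to be the mean of $\proc{Estimate}(x,g)$. We prove four statements by induction on $t$. They hold for every move $x$ of height $t$, all $g,G\in(0,4]$, and all $s\in[e^{-3\alpha}G,\,e^{-\alpha}G]$.
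\begin{itemize}
\item[(E)] We have $0\le b_g(x)-q(x)\le g$. $\proc{Estimate}(x,g)$ has variance at most $(\tau g)^2$ and expected time at most $\theta^5K_tg^{-\theta}$.
\item[(R1)] If $b_G(x)-q(x)\ge s$, then $\proc{Refute}(x,G,s)$ has expected time at most $K_ts^{-\theta}$, and returns false with probability at most $L^3/N$.
\item[(R2)] If $b_G(x)-q(x)\le5\alpha G$, then $\proc{Refute}(x,G,s)$ returns true with probability at most $L^{-3}$.
\item[(R3)] In all cases, $\proc{Refute}(x,G,s)$ has expected time at most $N^2K_ts^{-\theta}$.
\end{itemize}
Every call made by $\proc{Survives}$ has $s$ in the stated range, since $e^\alpha\le G/s\le e^{2\alpha+2/\theta}$ there.

At height $0$ we have $b_g(x)=q(x)$. Thus (R1) is vacuous, and the other statements hold for large $K_0$. Now assume all four at height $t-1$. Write $A=A_t$ and, for the scale $g$ under discussion,
\[
\kappa=K_{t-1}g^{-\theta}.
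\]
The arithmetic in one call of $\proc{Score}$, $\proc{Choose}$ or $\proc{Trial}$, including drawing the list, takes time at most $A$ times a function of $L$. Since $\kappa\ge K_04^{-\theta}$, we may choose $K_0$ so that this is at most $L^{-5}A\kappa$. We absorb it in the bounds below.

By (E) and Lemma~\ref{lem:knock}, at a position $h$ of height $t$,
\begin{equation}\label{eq:precise}
\|\proc{Median}(ha,\tau g)-q(ha)\|_p\le2\tau g,\qquad
\Big\|\max_{a\in S}q(ha)-q(h\hat a)\Big\|_p\le2\tau g,
\end{equation}
where $\hat a=\proc{Knockout}(h,S,g)$. Indeed, the baselines $b_{\tau g}$ exceed the values $q$ by between $0$ and $\tau g$, and the sampling error has norm at most $44\tau^2g$. Such a median, or one entrant in such a knockout, takes expected time
\begin{equation}\label{eq:precisetime}
O(m\theta^5\tau^{-\theta}\kappa)=2^{O(\theta\log\theta)}\kappa\le\sqrt N\,\kappa.
\end{equation}

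\subsection{Scores and tests}

Consider a call $\proc{Score}(h,a^\circ,g)$ at height $t$ with $g\le2$. Its unrounded scores can be written as $r_a=\zeta_a+w_a+\eta_a$, where
\[
\zeta_a=\theta\Big(\frac{q(ha)-q(ha^\circ)}g-1\Big),\qquad w_a=\frac\theta g\big(b_{e^{2\alpha}g}(ha)-q(ha)\big).
\]
Here $\zeta_a$ measures the true gain over $a^\circ$, $w_a$ measures the slack, and $\eta_a$ is the estimation error. By (E), $0\le w_a\le\theta e^{2\alpha}$. By Lemma~\ref{lem:knock} and (\ref{eq:precise}), conditionally on $a^\circ$,
\begin{equation}\label{eq:noise}
\|\eta_a\|_p\le\theta(4e^{2\alpha}+2)\tau\le7/\theta.
\end{equation}
The rounding rule gives
\begin{equation}\label{eq:round}
z_a\ge\min(r_a-2L^{-2},\,4L),\qquad\text{and}\qquad z_a\le r_a-L^{-2}\ \text{ if }z_a>-2.
\end{equation}

We begin by showing that good actions survive their tests.

\begin{lem}\label{lem:survive}
Condition on $a^\circ$ and on all estimates made by $\proc{Score}$. If $\zeta_a\ge-2$ and $|\eta_a|\le14/\theta$, then $a$ survives a test with probability at least $1-L^{-3}$.
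\end{lem}

\begin{proof}
If $z_a=4L$, then $a$ always survives. Otherwise (\ref{eq:round}) gives $r_a<4L+2L^{-2}$, so $w_a=r_a-\zeta_a-\eta_a\le5L$. The slack is then at most $5\alpha g$, and (R2) applies.
\end{proof}

Next we bound the cost of testing. Call a random action $a^\circ$ a \emph{good reference at scale $g$} if the expected number of actions with $q(ha)>q(ha^\circ)+9\tau g$ is at most $2AN^{-4}$.

\begin{lem}\label{lem:cost}
Let $a^\circ$ be a good reference at scale $g\le2$. Run $\proc{Score}(h,a^\circ,g)$, test an adaptively chosen sequence of distinct actions with $z_a>-2$, and enter each survivor in at most one knockout at scale $g$. Let $W$ be the sum of $e^{-z_a}$ over the tested actions. The total expected time is at most $\kappa\,\E[W]+L^{-4}A\kappa$.
\end{lem}

\begin{proof}
Call $a$ \emph{ordinary} if $q(ha)\le q(ha^\circ)+9\tau g$ and $|\eta_a|\le14/\theta$. By (\ref{eq:tail}) and (\ref{eq:noise}), the expected number of other actions is at most $3AN^{-4}$.

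An ordinary action has $\zeta_a\le9/\theta-\theta$, so
\[
r_a\le w_a-\theta+23/\theta\le\theta(e^{2\alpha}-1)+23/\theta\le3L.
\]
Its test therefore calls $\proc{Refute}$. Put $z=\min(z_a,L)$. By the first of these inequalities and (\ref{eq:round}),
\[
w_a\ge\theta+z+L^{-2}-23/\theta\ge\theta+z+z^2/\theta\ge\theta e^{z/\theta}.
\]
The slack is thus at least $e^{z/\theta}g$, which is the hypothesis of (R1). The test takes expected time at most $e^{-z}\kappa\le(e^{-z_a}+e^{-L})\kappa$, and $a$ survives with probability at most $L^3/N$. These bounds hold conditionally on everything before the test, so they may be summed over an adaptive sequence.

It remains to collect the time beyond $\kappa\,\E[W]$. By (E) and (\ref{eq:precisetime}), scoring takes $\sqrt N\kappa+O(Am\theta^5e^{-2L}\kappa)$. Ordinary tests add at most $Ae^{-L}\kappa$. By (R3), the other tests take at most $3AN^{-4}\cdot N^2e^2\kappa$. The knockouts take at most $A(3N^{-4}+L^3/N)\sqrt N\kappa$. As $A\ge N^5$, the sum is less than $L^{-4}A\kappa$.
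\end{proof}

\subsection{Choosing an action}

\begin{lem}\label{lem:choose}
Let $h$ have height $t$, let $g\in(0,4]$, and let $D$ be the loss of $\proc{Choose}(h,g)$. Then
\[
\E[D]\le(1-1/\theta)g,\qquad\|D\|_2\le(1+2\tau)g,\qquad\E[(D-g)^+]\le11L^{-2}g/\theta.
\]
The returned action is a good reference at every scale of at least $8g/9$, and the expected time is at most $8A\kappa$.
\end{lem}

\begin{proof}
The expected number of actions strictly better than all $N^4$ sampled ones is at most $A/(N^4+1)$. By (\ref{eq:precise}) and (\ref{eq:tail}), the one or two knockouts together lose at most $8\tau g$, except with probability $N^{-4}$. So both $a^\circ$ and the returned action are good references at every scale of at least $8g/9$. Since $W\le e^2A$, Lemma~\ref{lem:cost} bounds the time by $((N^4+1)\sqrt N+e^2A+L^{-4}A)\kappa\le8A\kappa$.

If $g\ge2$, the bounds on $D$ follow from $D\le1$. Otherwise, fix an optimal action $a^*$ and condition on $a^\circ$. Write $\zeta=\zeta_{a^*}$, so that the loss of $a^\circ$ is $g(1+\zeta/\theta)$. Let $X$ equal this loss if $a^*$ misses the final knockout, and $0$ otherwise. By (\ref{eq:precise}), $\|(D-X)^+\|_p\le2\tau g$. There are three cases.
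\begin{itemize}
\item If $\zeta<-\frac32$, then $X\le(1-\frac3{2\theta})g$.
\item If $-\frac32\le\zeta\le4L+1$, then $X\le(1+5\alpha)g$. When $|\eta_{a^*}|\le14/\theta$, (\ref{eq:round}) shows that $a^*$ is tested. Lemma~\ref{lem:survive} then gives $\Pr[X>0]\le L^{-3}+N^{-4}\le2L^{-3}$.
\item If $\zeta=4L+k$ with $k>1$, then $X\le2kg$. For $a^*$ to be dropped we need $z_{a^*}<4L$, which forces $\eta_{a^*}<-k/2$. By (\ref{eq:noise}) this has probability at most $196/(\theta k)^2$. So $\E[X]=O(g/\theta^2)$ and $\E[X^2]=O(g^2/\theta^2)$.
\end{itemize}
In each case $\E[X]\le(1-\frac3{2\theta})g$, $\E[X^2]\le g^2$ and $\E[(X-g)^+]\le10L^{-2}g/\theta$. Averaging over $a^\circ$ and adding the knockout error $2\tau g=2g/\theta^2$ proves the lemma.
\end{proof}

\subsection{Proof of (E)}

Let $x$ have height $t$, let $h\sim x$, and let $D$ be the loss of $a=\proc{Choose}(h,g)$. The sum (\ref{eq:ladder}) telescopes in expectation, so $b_g(x)=\E[Y_0]=\tau g-\E[b_{\tau g}(ha)]$. By (E) at height $t-1$,
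\begin{equation}\label{eq:slack}
\E[D]\le b_g(x)-q(x)\le\E[D]+\tau g.
\end{equation}
Lemma~\ref{lem:choose} now gives $0\le b_g(x)-q(x)\le g$.

The same lemma gives $\|Y_i+v(h)\|_2\le(1+3\tau+\tau^2)g_i\le2g_i$. Thus $\|Y_i-Y_{i+1}\|_2\le6g_i$, which also holds for $i=I$ because $g_I\ge2$. The variance is at most $\sum_i36\cdot4^ig^2/n_i\le(\tau g)^2$.

By Lemma~\ref{lem:choose} and (\ref{eq:precisetime}), one difference $Y_i-Y_{i+1}$ takes expected time at most $10A\kappa\,2^{-i\theta}$. The total is at most
\[
720\,\theta^4A\kappa\sum_{i\ge0}2^{(3-\theta)i}\le1440\,\theta^4A\kappa\le\theta^5K_tg^{-\theta},
\]
where the last step uses $AK_{t-1}\le2K_t$.

\subsection{Proof of (R1), (R2) and (R3)}

By (\ref{eq:slack}), the slack is always less than $2$. So if $s>2$, then (R1) is vacuous and the other statements are immediate. Assume $s\le2$ and consider one trial. Its scale $g=e^{-1/(L\theta)}s$ satisfies
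\begin{equation}\label{eq:scales}
e^\alpha\le G/g\le1+4\alpha.
\end{equation}
Let $\pi$ be its success probability, $c$ its expected time, and $D$ the loss of $a^\circ=\proc{Choose}(h,G)$. Equation (\ref{eq:slack}) at scale $G$ applies to this $D$.

By Lemma~\ref{lem:choose} and (\ref{eq:scales}), $a^\circ$ is a good reference at scale $g$, and choosing it takes expected time at most $8Ae^{-L}\kappa$. There are at most $\theta$ batches, so checking their winners takes at most $\theta\sqrt N\kappa$. Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:trialtime}
c\le\kappa\,\E[W]+2L^{-4}A\kappa.
\end{equation}
In particular $c\le8A\kappa\le16K_ts^{-\theta}$. There are at most $N$ trials, which proves (R3).

For (R2), equation (\ref{eq:slack}) gives $\E[D]\le5\alpha G$. A trial can succeed only if $D\ge g/4$, or if $f$ or one of the checks of a winner errs by more than $g/8$. By Markov's inequality, (\ref{eq:precise}) and (\ref{eq:tail}), $\pi=O(\alpha)=O(L^{-7})$. Let $S_n$ count the successes in $n$ independent trials. The averages $S_n/n$ form a nonnegative reverse martingale, so Doob's inequality gives
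\[
\Pr\Big[\max_{n\le N}S_n/n\ge L^{-3}\Big]\le L^3\pi=O(L^{-4})\le L^{-3}.
\]
This proves (R2). For (R1), we compare the success probability of a trial with its cost.

\begin{lem}\label{lem:trial}
If $b_G(x)-q(x)\ge s$, then $\displaystyle\pi-\frac{2\,\E[W]}{A+1}\ge\frac1{5L^2}$.
\end{lem}

\begin{proof}
Fix an optimal action $a^*$ at each outcome $h$, and write $\zeta=\zeta_{a^*}=\theta(D/g-1)$. By (\ref{eq:slack}), $\E[D]\ge s-\tau G$. Since $s/g\ge1+1/(L\theta)$, we get $\E[\zeta]\ge1/L-2/\theta$. By (\ref{eq:scales}), $(\zeta-4L)^+\le\theta(D-G)^+/g$, whose mean is $O(L^{-2})$ by Lemma~\ref{lem:choose}. Hence
\begin{equation}\label{eq:meanscore}
\E[\min(\zeta,4L)]\ge1/L-O(L^{-2}).
\end{equation}

Call the scoring \emph{accurate} if $|\eta_{a^*}|\le14/\theta$ and $|f-q(ha^\circ)|\le g/8$. This fails with probability at most $2N^{-4}$. Let $y=a^*$ if the scoring is accurate and $\zeta\ge-2$, and let $y$ be the dummy item otherwise. Note that $y$ is determined before the list is drawn. Accurate scoring implies $z_y\ge\min(\zeta,4L)-3L^{-2}$. For $y=a^*$ this follows from (\ref{eq:round}) and $w_{a^*}\ge0$, and for the dummy it follows from $z_y=-2>\zeta$. We always have $z_y\ge-2$, so (\ref{eq:meanscore}) yields
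\[
\E[z_y]\ge1/L-O(L^{-2}).
\]

Suppose $y$ is listed and its batch is reached. Then $y=a^*$, and by Lemma~\ref{lem:survive} it survives with probability at least $1-L^{-3}$. Except with probability $2N^{-4}$, the knockout loses at most $g/8$ and the check of its winner errs by at most $g/8$. The measured gain is then at least
\[
D-3g/8\ge(5/8-2/\theta)g\ge g/2,
\]
and the trial succeeds. So, outside an event of probability at most $2L^{-3}$, the trial succeeds whenever $y$ is listed, and $W\le\mathrm{cost}(y)+e^2\lceil A/\theta\rceil$. On the exceptional event we still have $W\le e^2A$. Therefore
\[
\pi\ge\Pr[y\text{ is listed}]-2L^{-3},\qquad\E[W]\le\E[\mathrm{cost}(y)]+O(L^{-3}A).
\]
Apply Lemma~\ref{lem:list} with $n=A+1$, conditionally on everything before the list is drawn, and take expectations. This gives
\[
\pi-\frac{2\,\E[W]}{A+1}\ge\frac{\E[z_y]}{4L+2}-O(L^{-3})\ge\frac1{5L^2}.\qedhere
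\]
\end{proof}

Under the hypothesis of (R1), Lemma~\ref{lem:trial} and (\ref{eq:trialtime}) give
\[
\pi-L^{-3}\ge\frac{2c}{(A+1)\kappa}+L^{-3}.
\]
Let $\nu\le N$ be the number of trials run. The stopping rule implies $S_{\nu-1}\le L^{-3}(\nu-1)$, so $S_\nu\le L^{-3}\nu+1$. By Wald's identity, $\pi\,\E[\nu]=\E[S_\nu]\le L^{-3}\E[\nu]+1$. Hence $\E[\nu]\le1/(\pi-L^{-3})\le L^3$, and $\proc{Refute}$ returns false with probability at most $\Pr[\nu=N]\le L^3/N$. By Wald's identity again, its expected time is
\[
c\,\E[\nu]\le\frac{A+1}2\,\kappa=e^{1/L}\,\frac{A+1}2\,K_{t-1}s^{-\theta}=K_ts^{-\theta}.
\]
This proves (R1) and completes the induction.

To finish the proof of Theorem~\ref{thm:main}, take $L=O(1/\delta)$ large enough for the inequalities above and for $e^{1/L}\le1+\delta$. Then $\theta=O(\delta^{-8})$ and $A_{\min}=2^{O(\delta^{-16})}$. By (E), $\proc{Estimate}(x_0,\eps/2)$ has bias and standard deviation at most $\eps/2$, and expected time at most $\theta^52^\theta K_0\,\eps^{-\theta}(1+\delta)^dR_d$. By Lemma~\ref{lem:choose}, $\proc{Choose}(h,\eps)$ has expected loss at most $\eps$ and satisfies the same time bound. \qed

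\end{document}
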